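# Rounding the Semidefinite Relaxation of Low-Rank Estimator Design with an Additive Rank Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed estimator of Yan, Mo and Ishii, the size of each message is the rank of the estimation gain. They design a gain of rank $r$ by solving a semidefinite program (SDP) and truncating its solution. We ask how much rank a time-invariant gain needs in order to attain the error reported by this SDP. For observable linear Gaussian systems with positive definite noise covariances, we show that rank $r+\lceil 100(d+1)\rceil$ is enough, and we give a randomized rounding that attains this error in expectation. Here $d$ is a peak effective dimension, defined by the whitening filters of the measurements. If the system matrix has no eigenvalue on the unit circle, $d$ is at most the Carleson constant of the unstable eigenvalues plus the peak information density of the sensors. It can therefore stay bounded as the numbers of states and sensors grow. An overhead of order $d$ is necessary in the worst case, and truncation can give an unstable estimator at every reduced rank even when $d\le4$. The main tool is a corona estimate for a randomly chosen row of the whitening filter.

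## I. Introduction

Sensors that jointly estimate the state of a linear system usually communicate over links of limited bandwidth. Building on a decomposition of the Kalman filter [2], Yan, Mo and Ishii [1] proposed a distributed implementation of a Luenberger observer whose messages have size equal to the rank of its gain. Designing short messages thus leads to minimizing the estimation error over time-invariant gains of rank at most $r$. Following [3], they write this as a problem over orthogonal projections, relax it to an SDP, and keep the $r$ leading eigenvectors of the solution. They assess the design by simulation, without a bound on the loss from either step.

Several related problems have been analyzed. Belabbas [4] shows that, for generic stable systems at small signal-to-noise ratio, a gradient flow finds the optimal projection. Trélat and Zuazua [5] study the rank at which a relaxation of actuator design becomes exact, with the least eigenvalue of a Gramian as the criterion. Other guarantees use time-varying schedules [6], [7]. Choosing a fixed subset of the sensors admits no constant-factor approximation unless P = NP [8].

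The closest results concern static experimental design [9]–[11]. Dereziński, Liang and Mahoney [11] round a fractional design of size $r$ to a random subset with no larger expected error covariance. Its expected size is at most $r$ plus an effective dimension. Applied to a state trajectory, however, their method selects different measurements at different times. A time-invariant gain must discard the same directions at all times. Each discarded direction is then an update of infinite rank, which may even destroy detectability.

This paper bounds the additional rank that a time-invariant gain needs to match the SDP. We assume observability and positive definite noise covariances, and we obtain the following results.

1) We define a peak dimension $d$ and bound it in terms of the model (Theorem 1). We then show that, with $D=\lceil100(d+1)\rceil$, a gain of rank at most $r+D$ attains the SDP value for rank $r$ (Theorem 2). To our knowledge, this is the first rounding guarantee for this SDP.

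2) For $r>D$, the SDP value is within a factor $r/(r-D)$ of the true optimum. Moreover, a fixed gain of rank at most $r+D$ performs as well as every predetermined sequence of gains of average rank $r$ (Corollary 1).

3) The order of $D$ cannot be improved. For each spectrum outside the unit circle with a large Carleson constant $\kappa$, the worst-case overhead at low process noise is of order exactly $\kappa$ (Theorem 3).

4) Eigenvector truncation has no such guarantee (Example 2).

The constant 100 is not optimized. The bounds are intended for large networks and say nothing about the 15-sensor example in [1].

Section II states the problem, and Section III introduces $d$. Section IV gives the algorithm, which is analyzed in Section V. Lower bounds and examples follow in Sections VI and VII, and Section VIII concludes. Three longer proofs are in the appendices.

*Notations:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_+=\max\{s,0\}$. For a square matrix $M$ with $\|M\|\le1$, let $\delta(M)=\operatorname{tr}(I-MM^*)$. The symbol $\int_{\mathbb T}$ denotes the mean over the unit circle, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. The Hardy space $\mathcal H^2$ consists of vector series $h=\sum_{j\ge0}h_jz^j$ with $\|h\|_2^2=\sum_j|h_j|^2<\infty$. For $|a|<1$, let $b_a(z)=(z-a)/(1-\bar az)$.

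## II. Problem Formulation

### A. System setup

Consider the system
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$
where $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$ collects the outputs of $m$ sensors. The initial state and the white noises $w$ and $v$ are independent, Gaussian and of zero mean. The noise covariances are $Q$ and $R$.

**Assumption 1.** The pair $(A,C)$ is observable, $Q>0$, and $R>0$.

This assumption holds throughout. The SDP of [1] also requires $Q$ and $R$ to be invertible. Replacing $y$ by $R^{-1/2}y$ does not change the rank of any gain, so we take $R=I$.

Let $J_r$ be the infimum of the steady-state mean square error of the observer
$$\hat x(k+1)=(A-KCA)\hat x(k)+Ky(k+1)\tag{2}$$
over stabilizing gains $K$ of rank at most $r$. If there is no such gain, $J_r=\infty$.

Let $\mathcal X$ be the set of real symmetric matrices $0\le X\le I_m$ such that $(A,X^{1/2}C)$ is detectable. For $X\in\mathcal X$, let $P(X)>0$ be the solution of
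$$P^{-1}=(APA^T+Q)^{-1}+C^TXC.\tag{3}$$
We use the following standard facts [14]. The Riccati recursion associated with (3) converges to $P(X)$ from every initial covariance if $X\in\mathcal X$, and is unbounded otherwise. The solution is nonincreasing in $X$ and nondecreasing in $Q$.

If $\Pi\in\mathcal X$ is a projection, the gain $K=P(\Pi)C^T\Pi$ is stabilizing and has error covariance $P(\Pi)$. Conversely, (2) uses only the projection of $y$ onto the row space of $K$. Hence $J_r$ is the infimum of $\operatorname{tr}P(\Pi)$ over projections $\Pi\in\mathcal X$ of rank at most $r$.

### B. The relaxation and its rank overhead

For $r\in\{1,\dots,m\}$, the SDP of [1] minimizes $\operatorname{tr}\tilde P$ subject to $0\le X\le I$, $\operatorname{tr}X=r$, and
$$\begin{bmatrix}\tilde P&I\\I&\Omega\end{bmatrix}\ge0,\qquad
\begin{bmatrix}Q^{-1}-\Omega+C^TXC&Q^{-1}A\\A^TQ^{-1}&\Omega+A^TQ^{-1}A\end{bmatrix}\ge0.\tag{4}$$
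Denote its value by $S_r$. By Schur complements, (4) says that $\tilde P\ge\Omega^{-1}$ and $\Omega\le(A\Omega^{-1}A^T+Q)^{-1}+C^TXC$. The Riccati recursion started at $\Omega^{-1}$ is then nonincreasing, so $X\in\mathcal X$ and $P(X)\le\tilde P$. Since $\tilde P=\Omega^{-1}=P(X)$ is feasible,
$$S_r=\min\{\operatorname{tr}P(X):X\in\mathcal X,\ \operatorname{tr}X=r\}\le J_r.\tag{5}$$

We define the *rank overhead* $D^*$ as the least integer $D\ge0$ such that $J_{r+D}\le S_r$ for all $r\in\{1,\dots,m\}$. Our goal is to bound $D^*$.

## III. The Peak Dimension of a Sensor Network

Fix $Y\in\mathcal X$, and set
$$H=Y^{1/2}C,\quad P^-=AP(Y)A^T+Q,\quad \Sigma=I+HP^-H^T,$$
$$L=P(Y)H^T,\quad F=A-LHA.$$
Consider the virtual measurement $\tilde y(k)=Hx(k)+v(k)$, $k\ge0$, with $x(0)\sim\mathcal N(0,P^-)$. Its Kalman filter is exactly time-invariant: $\hat x(k)=F\hat x(k-1)+L\tilde y(k)$, with $\hat x(-1)=0$. The normalized innovations $\eta(k)=\Sigma^{-1/2}(\tilde y(k)-HA\hat x(k-1))$ are independent with covariance $I$.

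The transposed transfer function from $\tilde y$ to $\eta$ is
$$\Theta_Y(z)=\big[I-zL^T(I-zF^T)^{-1}A^TH^T\big]\Sigma^{-1/2}.\tag{6}$$
We call it the whitening filter. It is analytic near the closed unit disc because $F$ is stable.

For a real power series $h$, write $(h*\tilde y)(k)=\sum_{j\le k}h_j^T\tilde y(k-j)$. Then, for $a\in\mathbb R^n$,
$$h*\eta=(\Theta_Yh)*\tilde y,\qquad a^T\hat x=f*\tilde y,\quad\text{where } f(z)=L^T(I-zF^T)^{-1}a.\tag{7}$$

**Lemma 1.** For $|z|\le1$, we have $\|\Theta_Y(z)\|\le1$ and $\delta(\Theta_Y(z))\le\operatorname{rank}H$.

*Proof.* Since $v$ is independent of $x$, (7) shows that the variance of $(h*\eta)(k)$ is at least that of $((\Theta_Yh)*v)(k)$. Letting $k\to\infty$ gives $\|\Theta_Yh\|_2\le\|h\|_2$. Thus multiplication by $\Theta_Y$ is a contraction on $\mathcal H^2$, which proves the first claim. The second follows because $\Theta_Y(z)$ fixes every vector in $\ker H^T$. ∎

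We define the *peak dimension* of (1) as
$$d=\sup_{Y\in\mathcal X}\ \max_{|z|\le1}\ \delta(\Theta_Y(z)).\tag{8}$$
By Lemma 1, $d\le\operatorname{rank}C$.

To interpret $d$, let $\Phi(z)=(I-zA)^{-1}Q\,[(I-zA)^{-1}]^*$. At the points of the unit circle where $\Phi$ is defined, the return difference identity [14] reads
$$(\Theta_Y\Theta_Y^*)^T=(I+H\Phi H^T)^{-1}.\tag{9}$$
So $\delta(\Theta_Y)=\sum_i\sigma_i/(1+\sigma_i)$, where the $\sigma_i$ are the eigenvalues of $H\Phi H^T$. This roughly counts the directions in which the signal exceeds the noise at one frequency. Points inside the disc play the same role for growing exponentials.

For $A$ with no eigenvalue on the unit circle, define
$$\kappa(A)=\max_{|z|<1}\sum_{|\lambda|>1}\big(1-|b_{1/\lambda}(z)|^2\big),\qquad
\iota(A,Q,C)=\max_{|z|=1}\log\det\big(I+C\Phi(z)C^T\big).$$
The sum is over the unstable eigenvalues of $A$, with algebraic multiplicity. The Carleson constant $\kappa$ measures how strongly these eigenvalues cluster, and $\iota$ is the peak information density.

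**Theorem 1.** *If $A$ has no eigenvalue on the unit circle, then*
$$d\le\kappa(A)+\iota(A,Q,C).$$
*More generally, let $A=\operatorname{diag}(A_0,A_1)$, $Q=\operatorname{diag}(Q_0,Q_1)$ and $C=[C_0\ C_1]$. If $A_0$ has size $n_0$ and $A_1$ has no eigenvalue on the unit circle, then $d\le n_0+\kappa(A_1)+\iota(A_1,Q_1,C_1)$.*

*Proof.* See Appendix A. ∎

## IV. A Rounding Algorithm

Fix an integer $D\ge100(d+1)$. Like the static removal method of [9], our algorithm discards one direction at a time. It pays for each removal by first raising the smallest nonzero eigenvalues of $X$ to a common level.

**Algorithm 1** (input: a nonzero $X_0\in\mathcal X$; initially $X=X_0$).

1. Write $X=\sum_{i=1}^{\ell}s_ie_ie_i^T$, with orthonormal $e_i$ and $0<s_1\le\dots\le s_\ell$. Define
$$\psi(s)=\sum_{i=1}^{\ell}(s-s_i)_+-s-D(s-s_1).$$
2. If $\psi(1)<0$, return the projection $\Pi$ onto the range of $X$ and the gain $K=P(\Pi)C^T\Pi$.
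3. Otherwise, let $s$ be the least root of $\psi$ in $(s_1,1]$, and set
$$Y=\sum_{i=1}^{\ell}\max\{s_i,s\}\,e_ie_i^T,\qquad N=(Y-X)/s.$$
4. Draw $u\sim\mathcal N(0,N)$, replace $X$ by $X'=Y-s\,uu^T/|u|^2$, and go to step 1.

The root in step 3 exists because $\psi(s_1)=-s_1<0$. Since $\|N\|=1-s_1/s$, the equation $\psi(s)=0$ means that
$$\operatorname{tr}N=1+D\|N\|.\tag{10}$$
Also, $Y$ acts as $sI$ on the range of $N$, which contains $u$. Therefore
$$X=Y^{1/2}(I-N)Y^{1/2},\qquad X'=Y^{1/2}\Big(I-\frac{uu^T}{|u|^2}\Big)Y^{1/2}.\tag{11}$$

**Lemma 2.** Algorithm 1 stops after at most $m$ rounds, and $\operatorname{rank}\Pi\le\lceil\operatorname{tr}X_0\rceil+D$.

*Proof.* Each update lowers the rank by one and preserves $0\le X\le I$. By (10), $\operatorname{tr}X'=\operatorname{tr}X+D(s-s_1)$, so $X'\ne0$. Every nonzero eigenvalue of $X'$ is at least $s$. Hence the quantity $\operatorname{tr}X-Ds_1$ never increases. At termination, $\psi(1)<0$ gives
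$$\ell<1+D+(\operatorname{tr}X-Ds_1)<1+D+\operatorname{tr}X_0.\qquad∎$$

## V. Estimation Performance Analysis

### A. The cost of discarding one direction

When the direction $u$ is discarded, we repair the optimal estimator by subtracting filtered innovations that cancel its dependence on $u^T\tilde y$. By (7), this requires a solution $h\in\mathcal H^2$ of
$$u^T\Theta h=u^Tf.\tag{12}$$
This is a corona problem. The usual estimates depend on $\min_z|u^T\Theta(z)|$, a worst case over the whole disc. The next lemma avoids this minimum by averaging over $u$ separately at each $z$.

**Lemma 3.** Let the $m\times m$ matrix $\Theta$ and the column $f$ be analytic near the closed unit disc. Suppose that $\det\Theta\not\equiv0$, and that $\|\Theta\|\le1$ and $\delta(\Theta)\le d$ on the disc. Let $u\sim\mathcal N(0,N)$, where $\operatorname{tr}N>D\|N\|$ and $D\ge100(d+1)$. Then (12) is almost surely solvable in $\mathcal H^2$, and its solution of least norm satisfies
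$$\mathbb E\|h\|_2^2\le\frac{\|N^{1/2}f\|_2^2}{\operatorname{tr}N-D\|N\|}.\tag{13}$$

*Proof.* See Appendix B. ∎

**Lemma 4.** In each round of Algorithm 1, if $X\in\mathcal X$, then $X'\in\mathcal X$ almost surely and $\mathbb E[P(X')\mid X]\le P(X)$.

*Proof.* Since $X\le Y\le I$, we have $Y\in\mathcal X$. Use the setting of Section III for this $Y$, fix $a\in\mathbb R^n$, and take $f$ from (7).

We first bound the loss from $Y$ to $X'$. Let $h$ be the solution from Lemma 3 with $\Theta=\Theta_Y$. Its coefficients are real, because taking their real parts preserves (12) and does not increase the norm. Every coefficient of $f-\Theta_Yh$ is orthogonal to $u$. Hence the estimator
$$(f-\Theta_Yh)*\tilde y=a^T\hat x-h*\eta$$
uses only $(I-uu^T/|u|^2)\tilde y$. By (11), the Kalman filter for this measurement follows the Riccati recursion for $X'$.

The error $x(k)-\hat x(k)$ is independent of $\eta(0),\dots,\eta(k)$. So the estimator above has error variance at most $a^TP(Y)a+\|h\|_2^2$ at all times. Letting $a$ run over a basis shows that the recursion for $X'$ is bounded. Thus $X'\in\mathcal X$, and by (10) and (13),
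$$\mathbb E\,a^TP(X')a\le a^TP(Y)a+\|N^{1/2}f\|_2^2.\tag{14}$$

Next we bound the improvement from $X$ to $Y$. Let $\mathbf P>0$ be the covariance of the stacked vector $(x(0),\dots,x(k))$ given $\tilde y(0),\dots,\tilde y(k)$. Put $\mathbf N=I\otimes H^TNH$. By (11), replacing $Y$ by $X$ while keeping the prior changes this covariance to
$$(\mathbf P^{-1}-\mathbf N)^{-1}\ge\mathbf P+\mathbf P\mathbf N\mathbf P.$$
Let $\mathbf a=(0,\dots,0,a)$. The vector $(I\otimes H)\mathbf P\mathbf a$ lists the coefficients of the conditional mean of $a^Tx(k)$, so it equals $(f_k,\dots,f_0)$. Evaluating the last inequality at $\mathbf a$ and letting $k\to\infty$ gives
$$a^TP(X)a\ge a^TP(Y)a+\|N^{1/2}f\|_2^2.$$
Together with (14), this proves the lemma. ∎

### B. Guarantee for the rounded gain

**Theorem 2.** *Suppose that Assumption 1 holds and that $D\ge100(d+1)$ is an integer. For every nonzero $X_0\in\mathcal X$, Algorithm 1 almost surely returns a stabilizing gain of rank at most $\lceil\operatorname{tr}X_0\rceil+D$, and*
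$$\mathbb E\,P(\Pi)\le P(X_0).$$
*In particular, $D^*\le\lceil100(d+1)\rceil$, and for all $r\in\{1,\dots,m\}$,*
$$J_{r+D}\le S_r\le J_r.\tag{15}$$

*Proof.* The rank bound is Lemma 2. By Lemma 4, the final iterate $X$ lies in $\mathcal X$ and satisfies $\mathbb EP(X)\le P(X_0)$. Since $\Pi\ge X$, we have $\Pi\in\mathcal X$ and $P(\Pi)\le P(X)$. If $X_0$ solves the SDP, some outcome therefore has $\operatorname{tr}P(\Pi)\le S_r$. With (5), this gives (15). ∎

**Remark 1.** By Markov's inequality, one run from an SDP solution gives error at most $(1+\epsilon)S_r$ with probability at least $\epsilon/(1+\epsilon)$. A run needs at most $m$ eigendecompositions and one Riccati solution, which also reveals the error achieved.

**Corollary 1.** Under the assumptions of Theorem 2, the following statements hold.

1) If $D<r\le m$, then
$$J_r\le\frac r{r-D}\,S_r\le\frac m{r-D}\operatorname{tr}P(I),$$
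where $P(I)$ is the error covariance of the centralized Kalman filter.

2) Let $1\le r\le m$, and let (2) be run with deterministic gains $K(k)$ such that $\limsup_T\frac1T\sum_{k=1}^T\operatorname{rank}K(k)\le r$. Then
$$\liminf_T\frac1T\sum_{k=1}^T\mathbb E|x(k)-\hat x(k)|^2\ge J_{r+D}.$$

*Proof.* 1) For $0<c\le1$, the matrix $P(X)/c$ solves (3) with $(X,Q)$ replaced by $(cX,Q/c)$. Thus $P(cX)\le P(X)/c$. This gives $S_{r-D}\le\frac r{r-D}S_r$ and $S_r\le\frac mr\operatorname{tr}P(I)$. Now apply (15) at $r-D$.

2) We use a standard averaging argument, as in [6]. Let $\Pi(k)$ project onto the row space of the gain applied to $y(k)$. The observer is no better than the Kalman filter for the measurements $\Pi(k)y(k)$.

Let $P(k)$ be the covariance of that filter. For $k\ge1$, put $\Omega(k)=P(k)^{-1}\le Q^{-1}+C^TC$. For $k\ge2$, both inequalities in (4) hold with $(\tilde P,\Omega,X)=(P(k),\Omega(k),\Pi(k))$, except that the last block of the second has $\Omega(k-1)$ in place of $\Omega(k)$. This difference vanishes in the time average, because $\Omega(k)$ is bounded.

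If the lower limit in the statement is finite, pass to a subsequence that attains it and along which the averages converge. Their limit satisfies (4) with $\operatorname{tr}X\le r$. Enlarging $X$ makes it feasible for the SDP. So the lower limit is at least $S_r\ge J_{r+D}$. ∎

## VI. Lower Bounds on the Overhead

We now show that process noise and instability can each force an overhead of the order given above. The second case needs a quantitative form of the relation between uniformly minimal reproducing kernels and Carleson measures. The qualitative relation is due to Carleson for scalar kernels and to Treil for vector kernels; see [12], [15].

**Lemma 5.** There is an absolute constant $c_1\ge1$ with the following property. Consider finitely many unit vectors in $\mathcal H^2$ of the form
$$g_j(z)=\frac{\sqrt{1-|a_j|^2}}{1-\bar a_jz}\,v_j,\qquad |a_j|<1,\quad v_j\in\mathbb C^\ell,\quad|v_j|=1.\tag{16}$$
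If each $g_j$ has distance at least $0.9$ from the span of the others, then $\sum_j(1-|b_{a_j}(z)|^2)\le c_1\ell$ for all $|z|<1$.

*Proof.* See Appendix C. ∎

**Theorem 3.**

*1) Let $A=0$, $C=I_{2r}$ and $Q=\sigma I$, where $r\ge1$ and $\sigma>0$. Then $d=2r\sigma/(1+\sigma)$, and $J_\ell\le S_r$ requires $\ell\ge r+d/4$.*

*2) There are absolute constants $c_0,\kappa_0>0$ such that the following holds. Take any finite list of numbers outside the closed unit disc that is closed under conjugation and has Carleson constant $\kappa\ge\kappa_0$. Among the systems that satisfy Assumption 1, have these eigenvalues, and have $\iota\le1$,*
$$c_0\kappa\le\max D^*\le\lceil100(\kappa+2)\rceil.$$

*Proof.* 1) Here $\Theta_Y=(I+\sigma Y)^{-1/2}$, which gives the value of $d$. Also $P(X)=(\sigma^{-1}I+X)^{-1}$. Hence, for $\ell\le 2r$,
$$J_\ell=2r\sigma-\frac{\ell\sigma^2}{1+\sigma},\qquad S_r\le\operatorname{tr}P(I/2)=\frac{4r\sigma}{2+\sigma}.$$
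So $J_\ell\le S_r$ implies $\ell\ge r+r\sigma/(2+\sigma)\ge r+d/4$.

2) The upper bound follows from Theorems 1 and 2. For the lower bound, let $\kappa_0=4c_1$ and $r=\lfloor\kappa/(4c_1)\rfloor$. Choose a real normal matrix $A$ with the given eigenvalues. Put $B=A^{-1}$, and take an orthonormal basis of $\mathbb C^n$ with $Be_j=\bar a_je_j$.

Let $z_0$ attain the maximum that defines $\kappa$. By symmetry, so does $\bar z_0$. Set
$$s_j=\frac r{2\kappa}\big(2-|b_{a_j}(z_0)|^2-|b_{a_j}(\bar z_0)|^2\big),\qquad X=\sum_js_je_je_j^*.$$
Then $X$ is real, $0<X\le I$, and $\operatorname{tr}X=r$. Take $C=(I-B^TB)^{1/2}X^{-1}$ and $Q=\sigma I$.

At $\sigma=0$, the matrix $P=X$ solves (3), and its closed-loop matrix $XB^TX^{-1}$ is stable. Keeping the corresponding gain for small $\sigma>0$ shows that $S_r\le r+o(1)$ as $\sigma\to0$. We fix $\sigma$ so small that $S_r<1.01r$ and $\iota\le1$.

Let $\Pi\in\mathcal X$ be a projection of rank $\ell\le1.1r$. By (3), $P(\Pi)^{-1}\le B^TP(\Pi)^{-1}B+C^T\Pi C$. Iterating gives
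$$P(\Pi)^{-1}\le G:=\sum_{k\ge0}(B^k)^TC^T\Pi CB^k.$$
In the basis $(e_j)$, $G$ is the Gram matrix of the functions $s_j^{-1}|\Pi e_j|\,g_j$. Here $g_j$ is given by (16), with $v_j=\Pi e_j/|\Pi e_j|$ in the complexified range of $\Pi$.

Let $\gamma_j\le1$ be the distance of $g_j$ from the span of the others. Since $\sum_j|\Pi e_j|^2=\ell$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}P(\Pi)\ge\operatorname{tr}G^{-1}=\sum_j\frac{s_j^2}{|\Pi e_j|^2\gamma_j^2}\ge\frac1\ell\Big(\sum_j\frac{s_j}{\gamma_j}\Big)^2.$$
Apply Lemma 5 to the indices with $\gamma_j\ge0.9$. Their weights $s_j$ sum to at most $rc_1\ell/\kappa\le r/2$. Therefore $\sum_js_j/\gamma_j\ge19r/18$, and
$$\operatorname{tr}P(\Pi)\ge\frac{(19/18)^2}{1.1}\,r>1.01r>S_r.$$
It follows that $D^*>r/10\ge\kappa/(80c_1)$. ∎

## VII. Examples

### A. Example 1: many lightly damped modes

Let $A=aU$, where $U$ is the cyclic shift on $\mathbb R^n$ and $a=e^{-1/n}$. Let $Q=\sigma(1-a)^2I$, so that every mode has peak spectral density $\sigma$. Let $C$ be any sensor matrix with $\|C\|\le1$ and $(A,C)$ observable. For $|z|=1$,
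$$\log\det(I+C\Phi C^T)\le\operatorname{tr}\Phi=\sigma n\,\frac{1-a}{1+a}\cdot\frac{1-a^{2n}}{|1-a^nz^n|^2}\le\frac\sigma2\coth\frac12<1.1\sigma.$$
Thus $d\le1.1\sigma$. The overhead is bounded independently of $n$, $m$ and $r$, although the damping tends to zero as $n$ grows.

### B. Example 2: failure of eigenvector truncation

Let $A=\operatorname{diag}(\coth1,\dots,\coth n)$, $C=I_n$ and $Q=\sigma I$. Write $z=\tanh\zeta$ with $|\operatorname{Im}\zeta|<\pi/4$. Then $b_{\tanh j}(z)=\tanh(\zeta-j)$, and
$$\sum_j\big(1-|b_{\tanh j}(z)|^2\big)\le\sum_j\operatorname{sech}^2(\operatorname{Re}\zeta-j)\le3.$$
For $\sigma$ small enough, depending on $n$, we also have $\iota\le1$. So $d\le4$, and Theorem 2 applies with $D=500$.

The SDP has a unique minimizer $X_*$. Indeed, strict convexity of $\operatorname{tr}\Omega^{-1}$ determines $P(X_*)$, and (3) then determines $X_*$ because $C=I$. The problem is invariant under sign changes of the coordinates, so $X_*$ is diagonal.

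As $\sigma\downarrow0$, the objective at $X=\operatorname{diag}(s_j)$ decreases to $\sum_j\operatorname{sech}^2(j)/s_j$. The unique minimizer of this limit is $s_j=\min\{1,c\operatorname{sech}j\}$ for some $c>0$, and $X_*$ converges to it. Hence, for small $\sigma$ and every $r<n$, the last diagonal entry of $X_*$ is strictly the smallest.

The $r$ leading eigenvectors of $X_*$ therefore miss the last mode, which is unstable. Truncation yields no stable observer at any rank $r<n$. In contrast, Algorithm 1 started from the SDP solution for $r=1$ returns a stabilizing gain of rank at most $501$, with expected error at most $S_1$.

## VIII. Conclusion

Under Assumption 1, the error reported by the SDP for messages of size $r$ is attained by a time-invariant gain of rank $r+O(d+1)$. The linear dependence on $d$ is necessary in the worst case. As in the low-rank design of [1], the criterion is the error of the observer being distributed; the additional consensus error at each sensor is not treated here. The best constant in the overhead remains open.

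## Appendix A: Proof of Theorem 1

Fix $Y\in\mathcal X$ and write $\Theta=\Theta_Y$. Let $\Theta_0$ be the whitening filter of the subsystem $(A_0,Q_0,Y^{1/2}C_0)$, with closed-loop matrix $F_0$ and prediction covariance $P_0^-$. If $n_0=0$, let $\Theta_0=I$. Put $\Theta_1=\Theta_0^{-1}\Theta$.

Monotonicity of the Riccati recursion gives $P^-\ge\operatorname{diag}(P_0^-,0)$. Hence we can write $\tilde y=\tilde y_0+\tilde y_1$ with independent terms, where $\tilde y_0$ is the noisy output of the subsystem started with covariance $P_0^-$. If $\eta_0$ denotes its normalized innovation, (7) gives
$$h*\eta=(\Theta_1h)*\eta_0+(\Theta h)*\tilde y_1.$$
Comparing variances as in Lemma 1 shows that $\|\Theta_1\|\le1$ on the disc. Being rational, $\Theta_1$ is analytic near the closed disc.

By (6), $\det\Theta=\det(\Sigma)^{-1/2}\det(I-zA)/\det(I-zF)$. So $\det\Theta_1$ is a nonzero constant times $\det(I-zA_1)\det(I-zF_0)/\det(I-zF)$. Its zeros in the closed disc are the points $1/\lambda$, where $\lambda$ is an unstable eigenvalue of $A_1$.

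On the circle, write $H\Phi H^T=M_0+M_1$ for the contributions of the two blocks. By (9), apart from finitely many points,
$$|\det\Theta_1|^{-2}=\frac{\det(I+M_0+M_1)}{\det(I+M_0)}\le\det(I+M_1)\le e^{\iota(A_1,Q_1,C_1)}.$$
By continuity, the resulting bound on $|\det\Theta_1|^{-2}$ holds on the whole circle.

If $v^*\Theta_1(a)=0$ and $|v|=1$, we can remove the left factor $I-vv^*+b_avv^*$ from $\Theta_1$. The quotient is analytic, and it is contractive by the maximum principle. The factor has $\delta=1-|b_a|^2$.

Removing all zeros in this way leaves a contraction $\tilde\Theta$ whose determinant has no zeros and has the same modulus on the circle. The maximum principle then gives
$$\delta(\tilde\Theta)\le-\log|\det\tilde\Theta|^2\le\iota(A_1,Q_1,C_1).$$
For contractions $M$ and $M'$, the identity $I-MM'(MM')^*=(I-MM^*)+M(I-M'M'^*)M^*$ shows that $\delta(MM')\le\delta(M)+\delta(M')$. Also $\delta(\Theta_0)\le n_0$ by Lemma 1. Adding the contributions of all factors proves the theorem. ∎

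## Appendix B: Proof of Lemma 3

Steps 1 and 2 adapt Wolff's proof of the corona theorem and Uchiyama's method of subharmonic weights; see [12], [13]. We keep all the weights inside the integrals, so that they can be averaged over $u$ in Steps 3 and 4.

Both sides of (13) are unchanged when $N$ is scaled. So assume $\|N\|=1$, and put
$$\nu=\operatorname{tr}N,\qquad\tilde f=N^{1/2}f,\qquad d_1=d+6,\qquad\beta=\nu-d-8\ge99d+92.$$

*Step 1: weighted embeddings.* Let $\Delta=\partial\bar\partial$, and let $\mu$ be the measure on the disc with density $\frac2\pi\log\frac1{|z|}$ with respect to area. Green's formula reads $\int\Delta\phi\,d\mu=\int_{\mathbb T}\phi-\phi(0)$.

For an analytic vector $\omega$ and a smooth function $t>0$, differentiation gives
$$\Delta\frac{|\omega|^2}t=\frac1t\Big|\omega'-\omega\frac{\partial t}t\Big|^2+\frac1t\Big|\omega\frac{\partial t}t\Big|^2-\frac{\Delta t}{t^2}|\omega|^2.$$
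The first two terms sum to at least $|\omega'|^2/(2t)$. Therefore
$$\int\Big(\frac{|\omega'|^2}{2t}-\frac{\Delta t}{t^2}|\omega|^2\Big)d\mu\le\int_{\mathbb T}\frac{|\omega|^2}t.\tag{17}$$
Take $\omega=\tilde f$ and $t=\epsilon+\delta(\Theta)\in[\epsilon,\epsilon+d]$, for which $-\Delta t=\|\Theta'\|_F^2$. Letting $\epsilon\downarrow d$ gives the first inequality below. The second follows from Green's formula for $|\tilde f|^2$.
$$\int\|\Theta'\|_F^2|\tilde f|^2d\mu\le4d\|\tilde f\|_2^2,\qquad\int|\tilde f'|^2d\mu\le\|\tilde f\|_2^2.\tag{18}$$

*Step 2: a solution for fixed $u$.* Set
$$\theta=u^T\Theta,\quad g=u^Tf,\quad q=|\theta|^2,\quad p=|u|^2-q\ge0,\quad t=d_1+p.$$
Almost surely, $q>0$ on the closed disc. Indeed, $\Theta$ is invertible outside a finite set, and at each point of that set $q$ is a quadratic form in $u$ with mean at least $\nu-d>0$.

The function $h_0=\theta^*g/q$ solves $\theta h_0=g$, but it need not be analytic. We correct it by duality. For a polynomial row $\zeta$ with $\zeta(0)=0$, let
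$$\alpha=\zeta\theta^*/q,\qquad\xi=\zeta-\alpha\theta,\qquad\Lambda(\zeta)=\int_{\mathbb T}\zeta h_0=\int_{\mathbb T}\alpha g.$$
Let $\omega=\zeta\wedge\theta$ and $\tau=\theta'\wedge\theta$ be the vectors of $2\times2$ minors. Both are analytic. With the inner product linear in its first argument,
$$|\omega|^2=q|\xi|^2,\qquad|\tau|^2\le q|\theta'|^2,\qquad\bar\partial\alpha=\langle\omega,\tau\rangle/q^2.$$
Since $\alpha(0)=0$, Green's formula gives
$$\Lambda(\zeta)=\int q^{-2}\big(g\langle\omega',\tau\rangle+\gamma\langle\omega,\tau\rangle\big)d\mu,\qquad\text{where }\gamma=g'-2g\,\partial q/q.$$
Since $-\Delta t=|\theta'|^2$, $t\ge d_1$ and $q\le|u|^2$, inequality (17) gives
$$\int\Big(\frac{|\omega'|^2}{2t}+\frac{|\theta'|^2|\omega|^2}{t^2}\Big)d\mu\le\frac{|u|^2}{d_1}\|\xi\|_2^2.$$
Also $|\partial q|^2\le q|\theta'|^2$, so $|\gamma|^2\le2|g'|^2+8|g|^2|\theta'|^2/q$. The Cauchy–Schwarz inequality now yields $|\Lambda(\zeta)|\le M\|\xi\|_2$, where
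$$M^2=\frac{|u|^2}{d_1}\int\Big(\frac{2t|g|^2|\theta'|^2}{q^3}+\frac{2t^2|g'|^2}{q^3}+\frac{8t^2|g|^2|\theta'|^2}{q^4}\Big)d\mu.\tag{19}$$

By the Riesz representation theorem, $\Lambda(\zeta)=\int_{\mathbb T}\xi\chi^*$ for some row $\chi$ in the $L^2$ closure of the functions $\xi$, with $\|\chi\|_2\le M$. Each $\xi$ is pointwise orthogonal to $\theta$. So $\theta\chi^*=0$ and $\Lambda(\zeta)=\int_{\mathbb T}\zeta\chi^*$.

Thus $h=h_0-\chi^*$ satisfies $\int_{\mathbb T}\zeta h=0$ for all $\zeta$, which means $h\in\mathcal H^2$. It solves (12). Since $h_0$ and $\chi^*$ are pointwise orthogonal,
$$\|h\|_2^2\le\int_{\mathbb T}\frac{|g|^2}q+M^2.\tag{20}$$

*Step 3: Gaussian moments.* Fix $z$. Let $W_1,\dots,W_l$ be real positive semidefinite matrices, and put $B_i=N^{1/2}W_iN^{1/2}$. We claim that, for $1\le j\le4$,
$$\mathbb E\Big[q^{-j}\prod_{i=1}^lu^TW_iu\Big]\le\beta^{-j}\prod_{i=1}^l\big(\operatorname{tr}B_i+2(i-1)\|B_i\|\big).\tag{21}$$

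Wick's formula expresses $\mathbb E\prod_iu^TW_iu$ as a sum over the permutations of $\{1,\dots,l\}$. A cycle $(i_1\cdots i_c)$ contributes the factor $2^{c-1}\operatorname{tr}(B_{i_1}\cdots B_{i_c})$. Bound this trace by the trace of the factor with least index times the norms of the others. Now build the permutations by inserting the indices in order. Index $i$ either starts a cycle or follows one of the $i-1$ earlier indices. Hence the sum is at most the product on the right of (21).

Weighting the law of $u$ by $e^{-sq}$, with $s\ge0$, gives a centered Gaussian law with covariance at most $N$. The same product bounds the moment under that law. Since $q^{-j}=\frac1{(j-1)!}\int_0^\infty s^{j-1}e^{-sq}ds$, it remains to show that $\mathbb Eq^{-j}\le\beta^{-j}$.

The variable $q$ is a weighted sum of independent $\chi_1^2$ variables. Its weights lie in $[0,1]$ and sum to at least $\nu-d$. The inequality $1+2sc\ge(1+2s)^c$ for $c\in[0,1]$ gives $\mathbb Ee^{-sq}\le(1+2s)^{-(\nu-d)/2}$. Hence $\mathbb Eq^{-j}\le\prod_{i=1}^j(\nu-d-2i)^{-1}\le\beta^{-j}$, which proves (21).

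*Step 4: averaging.* The quadratic forms in (19) and (20) satisfy the following bounds.

| Form | Bound on $\operatorname{tr}B$ | Bound on $\lVert B\rVert$ |
|---|---|---|
| $\lvert g\rvert^2$ | $\lvert\tilde f\rvert^2$ | $\lvert\tilde f\rvert^2$ |
| $\lvert g'\rvert^2$ | $\lvert\tilde f'\rvert^2$ | $\lvert\tilde f'\rvert^2$ |
| $\lvert\theta'\rvert^2$ | $\lVert\Theta'\rVert_F^2$ | $\lVert\Theta'\rVert_F^2$ |
| $p$ | $d$ | $1$ |
| $\lvert u\rvert^2$ | $\nu$ | $1$ |

Expand $t=d_1+p$ and apply (21), with the factors in the order of the table. Then $|\theta'|^2$ contributes at most $3\|\Theta'\|_F^2$, each $t$ at most $d_1+d+6=2d_1$, and $|u|^2$ at most $\nu+8$. Therefore
$$\mathbb EM^2\le\frac{\nu+8}{\beta^3}\int\Big[\Big(12+\frac{96d_1}\beta\Big)\|\Theta'\|_F^2|\tilde f|^2+8d_1|\tilde f'|^2\Big]d\mu.$$
We have $384d/\beta\le4$ and $(\nu+8)/\beta\le1.2$. So (18) gives
$$\mathbb EM^2\le\frac{1.2\,(48d+12d_1)}{\beta^2}\|\tilde f\|_2^2\le\frac{72d+87}{\beta^2}\|\tilde f\|_2^2.$$
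By (21), the first term in (20) has expectation at most $\|\tilde f\|_2^2/\beta$. Altogether,
$$\mathbb E\|h\|_2^2\le\Big(\frac1\beta+\frac{72d+87}{\beta^2}\Big)\|\tilde f\|_2^2\le\frac{\|\tilde f\|_2^2}{\nu-73d-95}\le\frac{\|\tilde f\|_2^2}{\nu-D}.\qquad∎$$

## Appendix C: Proof of Lemma 5

For $\phi\in\mathcal H^2$, we have $\langle\phi,g_j\rangle=\sqrt{1-|a_j|^2}\,v_j^*\phi(a_j)$. The orthogonal complement of the $g_j$ is thus shift-invariant and of finite codimension. By the Beurling–Lax theorem [15], it equals $\Psi\mathcal H^2$, where $\Psi$ is a rational $\ell\times\ell$ matrix that is analytic in the disc and unitary on the circle. In particular, $v_j^*\Psi(a_j)=0$.

By hypothesis, there is a unit vector $\phi_j$ orthogonal to all $g_i$ with $i\ne j$ and satisfying $|\langle\phi_j,g_j\rangle|\ge0.9$. The function $b_{a_j}\phi_j$ is orthogonal to every $g_i$, so it equals $\Psi h$ with $\|h\|_2=1$. Differentiating at $a_j$ gives
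$$b_{a_j}'(a_j)\,v_j^*\phi_j(a_j)=v_j^*\Psi'(a_j)h(a_j).$$
Since $|b'_{a_j}(a_j)|\ge1$ and $|h(a_j)|\le(1-|a_j|^2)^{-1/2}$, we obtain $|v_j^*\Psi'(a_j)|\ge0.9$.

Consider the contraction $V\phi=\Psi'(0)^*\phi(0)$, whose Hilbert–Schmidt norm is $\|\Psi'(0)\|_F$. By Cauchy's estimate for $\Psi''$, there is an absolute $\epsilon\in(0,1/2)$ such that $|Vg_j|\ge0.85$ whenever $|a_j|\le\epsilon$.

Apply the Gram–Schmidt process to these $g_j$. The resulting orthonormal vectors $\tilde g_j$ satisfy $\langle g_j,\tilde g_j\rangle\ge0.9$, so $\|g_j-\tilde g_j\|_2\le\sqrt{0.2}<0.45$. Hence $|V\tilde g_j|\ge0.4$, and
$$\|\Psi'(0)\|_F^2\ge0.16\,\#\{j:|a_j|\le\epsilon\}.$$

For an automorphism $\varphi$ of the disc, the map $\phi\mapsto\sqrt{\varphi'}\,(\phi\circ\varphi)$ is unitary on $\mathcal H^2$. It preserves the form (16) up to unimodular constants, and it replaces $a_j$ by $\varphi^{-1}(a_j)$ and $\Psi$ by $\Psi\circ\varphi$. Consequently, for all $|z|<1$,
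$$(1-|z|^2)^2\|\Psi'(z)\|_F^2\ge0.16\,\#\{j:|b_{a_j}(z)|\le\epsilon\}.$$
Green's formula now gives
$$\ell\ge\int\|\Psi'\|_F^2\,d\mu\ge0.16\sum_j\int_{|b_{a_j}|\le\epsilon}\frac{d\mu}{(1-|z|^2)^2}\ge c\sum_j(1-|a_j|^2)$$
for an absolute $c>0$. The last step holds because the regions of integration have the same hyperbolic area, and on the $j$th one, $\log(1/|z|)$ is at least a constant times $1-|a_j|^2$.

This proves the claim at $z=0$. The same invariance gives it at every other point. ∎

## References

[1] J. Yan, Y. Mo, and H. Ishii, "A framework for distributed estimation with reduced communication via event-based strategies," arXiv:2204.03364, 2022.

[2] J. Yan, X. Yang, Y. Mo, and K. You, "A distributed implementation of steady-state Kalman filter," arXiv:2101.10689, 2021.

[3] Y. Yuan and Y. Mo, "Security in cyber-physical systems: Controller design against known-plaintext attack," in *Proc. IEEE Conf. Decision and Control*, 2015.

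[4] M.-A. Belabbas, "Geometric methods for optimal sensor design," arXiv:1503.05968, 2015.

[5] E. Trélat and E. Zuazua, "Optimal actuator design across ranks and control horizons," arXiv:2609.37081, 2026.

[6] J. Le Ny, E. Feron, and M. A. Dahleh, "Scheduling Kalman filters in continuous time," arXiv:0810.5148, 2008.

[7] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606, 2018.

[8] L. Ye, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection for Kalman filtering," arXiv:1711.01920, 2017.

[9] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[10] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2019.

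[11] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," arXiv:1906.04133, 2019.

[12] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[13] S. Treil and B. D. Wick, "The matrix-valued $H^p$ corona problem in the disk and polydisk," *J. Funct. Anal.*, vol. 226, 2005.

[14] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[15] N. K. Nikolski, *Operators, Functions, and Systems: An Easy Reading*, vols. 1–2. American Mathematical Society, 2002.
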